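# Confidence sharing and changing vocabularies in random hierarchies of interacting minds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ equally skilled, unbiased observers with independent Gaussian noise, who solve a two-choice task by merging at random, $g$ at a time. Migdał et al. (2012) found that, under confidence sharing, the mean slope of the group's psychometric function grows as $n^{1/(1+\sqrt g)}$, short of the ideal $n^{1/2}$. We ask whether another rule, applied unchanged at every meeting, can do better.

Among rules that preserve the distribution of messages at zero stimulus, confidence sharing is exactly optimal for every group size. A rule with a finite vocabulary whose word frequencies converge has a strictly smaller exponent. Nevertheless, for every $g$ and $\varepsilon>0$, some randomized rule with a fixed finite vocabulary has mean slope at least $n^{1/2-\varepsilon}$ for large $n$. Its word frequencies never settle. For $g\ge3$, the best exponent available with $k\ge2$ words is $\min(1,\sqrt{k/g})$, up to absolute constant factors.

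## 1. Introduction

A large group rarely discusses a question all at once. A few people talk and agree on a view, then carry it to others who have done the same. When two such parties meet, one may speak for three people and the other for three hundred, and both may say "we are fairly sure". Could a better choice of words prevent the resulting loss?

Bahrami et al. (2010) found that pairs of observers in a visual task are well described by Weighted Confidence Sharing (WCS), in which the members add their $z$-scores. Migdał, Rączaszek-Leonardi, Denkiewicz and Plewczynski (2012) extended this model to hierarchies of meetings of size $g$. In their balanced (Shallow) hierarchy, WCS multiplies the individual slope by the ideal factor $\sqrt n$. In their Random hierarchy, the exponent of $n$ falls to
$$
\alpha_g=\frac{\sqrt g-1}{g-1}=\frac1{1+\sqrt g},
$$
about $0.41$ for pairs. Voting does worse. Their Direct Signal Sharing avoids the loss, but its messages include a precision that grows without bound.

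Finite vocabularies have been studied mainly on regular or specially designed trees. Valiant (1984) designed formulas that amplify a small bias. Kanoria and Montanari (2011) bounded error probabilities on regular trees for a signal of fixed strength. Jain et al. (2019) showed that finite messages cannot reach the reconstruction threshold on regular trees. In a regular tree, the parties to a meeting have equal sizes. The difficulty in the Random hierarchy is that their sizes are unequal and unknown. We know of no earlier optimization over rules for this hierarchy, nor of a finite rule that reaches $\alpha_g$.

We show that $\alpha_g$ is a barrier for all finite rules whose word frequencies converge, and that other finite rules come arbitrarily close to $1/2$. These rules let words go in and out of use, so that a word also dates its speaker. Cyclic clocks of this general kind are known from population protocols (Angluin et al., 2008; Dudek and Kosowski, 2018), and logarithmic counters go back to Morris (1978). We also use the standard description of a message by its score (e.g., Barnes et al., 2019).

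Section 2 sets up the model. Section 3 proves the barrier. Section 4 breaks it and determines how the exponent depends on the vocabulary. Section 5 compares the rules, and Section 6 concludes. The longer derivations are in the appendices.

## 2. Model of discrimination and aggregation

Given a stimulus $c$, participant $i$ perceives $x_i\sim N(c,\sigma^2)$, independently of the others. An individual who answers by the sign of $x_i$ has slope $s=1/(\sqrt{2\pi}\,\sigma)$.

A *rule* consists of a measurable set of words and three maps, each of which may use fresh randomness:

- a participant turns $x_i$ into a word;
- a meeting turns $g\ge2$ words into one word;
- the last remaining agent turns its word into an answer.

The maps do not depend on $n$ or on the turn, and an agent remembers only its word. A rule is *finite* if it has finitely many words.

In the Random hierarchy, each turn merges $g$ randomly chosen agents, seated in random order. We take $n=n_j=1+(g-1)j$, so that there are $j$ meetings. Let $D$ be the indicator that the group chooses the second option, and let $P(c)=\mathbb E_cD$. On any fixed tree of meetings,
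$$
P'(0)=\sigma^{-2}\sum_i\mathbb E_0[x_iD]\le\sigma^{-2}\,\mathbb E_0\Big(\sum_ix_i\Big)_+=s\sqrt n. \tag{1}
$$
As in Migdał et al. (2012), performance is the mean of this slope over the hierarchy, which we call $s_n$. The *exponent* of a rule is
$$
\liminf_{n\to\infty}\frac{\ln\max(s_n/s,1)}{\ln n}\in[0,\tfrac12].
$$

It is convenient to randomize the group size. All ordered merging histories are equally likely. The hierarchy can therefore also be grown from its root, by repeatedly splitting a uniformly chosen leaf into $g$ leaves. Let each leaf split at rate 1 for a time $t$, and call the result an *agent at time $t$*. It contains $j$ meetings with the negative binomial probability
$$
e^{-t}\gamma_j\big(1-e^{-(g-1)t}\big)^j,\qquad \sum_j\gamma_jz^j=(1-z)^{-1/(g-1)}. \tag{2}
$$
Its mean size is $e^{(g-1)t}$. We write $S(t)$ for the average of $s_n$ under (2).

An agent at time $t$ is a single participant with probability $e^{-t}$. Otherwise it was formed at a time $u<t$, with density $e^{-(t-u)}$, from $g$ independent agents at time $u$. Thus every integrable quantity $Y$ attached to agents satisfies
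$$
\frac d{dt}\mathbb E Y=\mathbb E[Y\text{ of an agent formed at time }t]-\mathbb EY. \tag{3}
$$
This link between trees and kinetic equations is classical (Wild, 1951; Mach et al., 2020).

For a finite rule, let $p_t$ be the distribution of the word at $c=0$. We call its entries the *word frequencies*. Let $q_t$ be the derivative of this distribution with respect to $c$ at $0$. Let $F(p)$ be the distribution of a meeting's output $a_0$ when its inputs $a_1,\dots,a_g$ are independent with distribution $p$. Then
$$
p'=F(p)-p,\qquad q'=DF(p)q-q. \tag{4}
$$
We discard words that never occur, a property that does not depend on $c$. All frequencies are then positive for $t>0$. In terms of the score $\psi=q/p$, which has mean zero,
$$
(DF(p)q)(a)=\mathbb E\Big[\mathbf 1\{a_0=a\}\sum_{i=1}^g\psi(a_i)\Big]. \tag{5}
$$

The following lemma returns us to fixed sizes. Its proof is in Appendix A.

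**Lemma 1.** *Let $\alpha>0$.*

*(i) If $S(t)\le e^{(\alpha+o(1))(g-1)t}$, the exponent is at most $\alpha$.*

*(ii) Let $n'$ be the size of the first agent at the last meeting. Suppose that all $s_n\ge0$, and that $s_n\ge\kappa\,\mathbb Es_{n'}$ for a fixed $\kappa>0$ and all $n>1$. If $S(t)\ge e^{(\alpha-o(1))(g-1)t}$, the exponent is at least $\alpha$.*

## 3. Models with a steady language

### 3.1. Stationary rules

**Model.** At $c=0$, a participant's word has some distribution $\pi$, and a meeting of independent words with distribution $\pi$ again produces $\pi$. The set of words is arbitrary.

**Motivation.** Such a language is used in the same way by individuals and by groups. Voting is stationary, with $\pi$ a fair coin. So is WCS, where a participant says $x_i/\sigma$, a meeting says $(z_1+\dots+z_g)/\sqrt g$, and $\pi$ is standard normal.

**Result 1.** *For every $g$ and $n$, no stationary rule has a larger mean slope than WCS.*

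*Proof.* Identify a participant at depth $d$ with an address $\omega\in\{1,\dots,g\}^d$, the sequence of seats leading from the root. At $c=0$, the words that join this path from the side are independent with distribution $\pi$, whatever subtrees produced them. The participant's term in (1) is therefore a number $J(\omega)$ that depends only on $\omega$.

Since seating is random, the probability that $\omega$ is a leaf depends only on $d$. Call it $\lambda_d$. Then
$$
s_n=\sum_d\lambda_d\sum_{|\omega|=d}J(\omega).
$$
The inner sum is the slope of the same rule on the complete tree with $g^d$ leaves. By (1), it is at most $s\,g^{d/2}$. WCS attains this bound for every $d$. ∎

### 3.2. Settling rules

**Model.** The rule is finite, and $p_t$ has a limit as $t\to\infty$.

**Motivation.** Early meetings may now differ from later ones, and some words may die out. We require only that usage eventually stabilizes.

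**Result 2.** *Every settling rule has exponent strictly below $\alpha_g$. The supremum of these exponents is $\alpha_g$.*

*Proof.* Let $p_t\to\pi$, so that $F(\pi)=\pi$, and put $A=DF(\pi)$. Let $U$ be the support of $\pi$ and $V$ the set of remaining words. Inputs from $U$ give outputs in $U$. Hence the eigenvalues of $A$ on vectors with zero sum are of two kinds: those on such vectors supported in $U$, and those of the nonnegative block $A_{VV}$.

Consider the first kind, and write $q=\pi\psi$. By (5), $A$ sends $\psi$ to $\mathbb E[\sum_i\psi(a_i)\mid a_0]$. This map has norm at most $\sqrt g$ on mean-zero functions in $L^2(\pi)$. An eigenvalue with real part at least $\sqrt g$ must therefore equal $\sqrt g$. For a real eigenfunction, equality of the norms forces
$$
\sqrt g\,\psi(a_0)=\psi(a_1)+\dots+\psi(a_g)\quad\text{almost surely}.
$$
With positive probability, all inputs maximize $\psi$. Then $\psi(a_0)=\sqrt g\max\psi>\max\psi$, which is impossible.

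For the second kind, suppose that $A_{VV}$ has spectral radius $\mu>1$. Let $\ell\ne0$ be a corresponding nonnegative left eigenvector. Keeping only meetings with exactly one input from $V$ gives $F_V(p_t)\ge(1-o(1))A_{VV}\,p_{t,V}$, entry by entry. By (4), the positive number $\ell\cdot p_{t,V}$ eventually increases. This contradicts $p_{t,V}\to0$.

So for some $\lambda\in(1,\sqrt g)$, all these eigenvalues have real part below $\lambda$. Since $DF(p_t)\to A$, Gronwall's inequality in (4) gives $\|q_t\|=O(e^{(\lambda-1)t})$. As $|S(t)|\le\|q_t\|_1$, Lemma 1 bounds the exponent by $(\lambda-1)/(g-1)<\alpha_g$.

The rules in Section 3.3 show that $\alpha_g$ is the supremum. ∎

### 3.3. Rounded confidence sharing

**Model.** Divide the real line into finitely many intervals, called cells. A participant reports the cell containing $x_i/\sigma$.

A meeting has coefficients $\rho_i\ge0$ with $\sum_i\rho_i^2=1$. It draws $z_i$ from the standard normal distribution conditioned on the $i$th reported cell. It then reports the cell containing $\sum_i\rho_iz_i$.

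The last agent draws $z$ from its cell in the same way, and chooses the second option with probability $h(z)$.

**Motivation.** With equal coefficients, this is WCS on a finite rating scale. Unequal coefficients will be needed in Section 4.

**Results.** Fix the tree and the coefficients. For each agent, let $y$ be the slope obtained if that agent gives the answer. Appendix B proves that rounding can be made almost harmless.

**Lemma 2.** *Given $\delta\in(0,1)$ and a finite set of allowed coefficient vectors, the cells and $h$ can be chosen so that every participant has $y=y_0>0$, and every meeting satisfies*
$$
y\ge(1-\delta)\sum_i\rho_iy_i\ge0.
$$

With $\rho_i=g^{-1/2}$, the rule is finite and stationary. Equation (3) gives $S'\ge((1-\delta)\sqrt g-1)S$. By Lemma 1(ii), its exponent is at least $((1-\delta)\sqrt g-1)/(g-1)$, which tends to $\alpha_g$ as $\delta\to0$.

## 4. Models with a changing language

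### 4.1. Dated Confidence Sharing

**Model.** Fix $b=1+\delta$ and positive integers $\ell$ and $m>2\ell$. A word consists of a cell, as in Section 3.3, and a *tag*. The tag is either blank or a residue modulo $m$. Participants have tag $0$.

Suppose that a meeting has at least one nonblank tag, and that all its nonblank tags can be represented by integers $e_i$ in an interval of length $\ell$. This representation is unique up to a common multiple of $m$. The meeting uses
$$
\text{new tag}=\Big\lceil\log_b\sum_ib^{e_i}\Big\rceil\bmod m,\qquad \rho_i^2=\frac{b^{e_i}}{\sum_jb^{e_j}},
$$
with $\rho_i=0$ for blank tags. In all other cases, the new tag is blank and $\rho=(1,0,\dots,0)$.

Independently, with probability $\delta$, the meeting replaces $\rho$ by $(1,0,\dots,0)$. This does not affect the tag.

**Motivation.** The optimal coefficients depend only on ratios of group sizes. Although sizes grow without bound, their ratios at a typical meeting stay moderate. It should therefore suffice to keep the logarithm of the size on a circular dial.

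The danger is an agent that has missed a whole turn of the dial and appears much larger than it is. Such mistakes keep occurring, and one has to show that they do not accumulate.

**Result 3.** *For every $g\ge2$ and $\varepsilon>0$, the parameters can be chosen, independently of $n$, so that this finite rule has exponent greater than $1/2-\varepsilon$.*

The proof is in Appendix C. By Result 2, the word frequencies of this rule have no limit once $1/2-\varepsilon\ge\alpha_g$.

### 4.2. Arbitrary rules with $k$ words

**Model.** We allow any rule with at most $k$ words, and write $\alpha^*(g,k)$ for the supremum of their exponents.

**Motivation.** Result 3 does not say how many words are needed. A vocabulary can be renewed only at a limited rate, because each word must become rare before it can spread again.

**Result 4.** *For all $g,k\ge2$,*
$$
\alpha^*(g,k)\le\frac12-\frac{(\sqrt g-\sqrt k)_+^2}{2(g-1)}\le\min\Big(\frac12,\sqrt{\frac kg}\Big). \tag{6}
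$$

*Proof.* Let $I=\sum_aq(a)^2/p(a)$ be the Fisher information of a word. The Cauchy–Schwarz inequality gives $|S|\le\sqrt I$. We may assume $I>0$, since otherwise $q$ vanishes at all times.

Define $r\ge0$ by $rI=\sum_a\psi(a)^2F_a(p)$. From (4) and (5),
$$
I'=2\,\mathbb E\Big[\psi(a_0)\sum_{i=1}^g\psi(a_i)\Big]-I-rI\le(2\sqrt{gr}-1-r)\,I. \tag{7}
$$
Thus $(\ln I)'\le f(r)$, where $f(r)=g-1-(\sqrt g-\sqrt r)_+^2$ is concave and nondecreasing. Moreover,
$$
r\le\sum_a\frac{F_a(p)}{p(a)}=\sum_a\big(1+(\ln p(a))'\big).
$$
Frequencies never exceed 1, so $\int_1^tr\,du\le kt+O(1)$. Jensen's inequality now gives $\ln I(t)\le(f(k)+o(1))t$, and Lemma 1 yields the first bound.

For $k\le g$, that bound equals $(2\sqrt{gk}-k-1)/(2g-2)$. This is at most $\sqrt{k/g}$, because $k+1\ge2\sqrt{k/g}$. For $k>g$, the second inequality is immediate. ∎

### 4.3. Dated Voting

**Model.** Fix a threshold $L$ and an even number $m$. A word consists of a vote $\pm1$ and a *phase* modulo $m$. A participant votes by the sign of $x_i$ and draws a phase from a distribution given in Appendix D.

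At a meeting, let $\hat\xi_i$ be $m$ times the fraction of the first $\lfloor g/2\rfloor$ seats that have phase $i$. The partial sums $\sum_{i=0}^{j}(\hat\xi_i-1)$ are periodic in $j$. Let $J$ maximize them. The new phase is $J$ if $\hat\xi_J<L$, and $J+1$ otherwise.

With probability $1/2$, the meeting copies the vote in the first seat. Otherwise it takes the majority among those of the last $\lceil g/2\rceil$ seats whose phase is within circular distance 2 of the new phase. A coin settles ties, including an empty vote. The final vote is the group's answer.

**Motivation.** Half of the meeting determines which phase is currently in use. The other half votes, and only agents with a current phase are counted. Most outdated opinions are thereby ignored.

**Result 5.** *There is an absolute constant $C$ such that, for all $g\ge3$ and $k\ge2$, Dated Voting or ordinary Voting gives*
$$
\alpha^*(g,k)\ge\frac1C\min\Big(1,\sqrt{\frac kg}\Big).
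$$

The proof is in Appendix D. Thus (6) has the right order in both parameters.

## 5. Discussion and comparison of the models

Table 1 collects the exponents.

| Rule or class of rules | $g=2$ | $g=3$ | Large $g$ |
|---|---|---|---|
| Voting | 0 | 0.25 | $\sim\sqrt{2/(\pi g)}$ |
| WCS, the best stationary rule | 0.41 | 0.37 | $\sim1/\sqrt g$ |
| Settling rules (supremum, not attained) | 0.41 | 0.37 | $\sim1/\sqrt g$ |
| All finite rules (supremum) | 0.5 | 0.5 | 0.5 |

*Table 1. Exponents in the Random hierarchy. The values for Voting and WCS follow from the formulas of Migdał et al. (2012).*

Inequality (7) explains the gap between the last two rows. The number $r-1$ is the average growth rate of the word frequencies, with each word weighted by its share of the Fisher information. A stationary language has $r=1$, and (7) then gives exactly $\alpha_g$. The ideal rate requires $r=g$. To beat WCS, a group must place its information in words that are becoming more common.

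The cost in vocabulary differs sharply between hierarchies. In the Shallow hierarchy, the exponent of Voting tends to $1/2$ as $g$ grows, so two words suffice. In the Random hierarchy, (6) shows that an exponent of $1/2-\varepsilon>0$ requires
$$
k\ge(1-\sqrt{2\varepsilon})^2g.
$$

Merely beating WCS is much cheaper: one fixed number of words suffices for every $g$. Indeed, take an integer $k_1\ge\max(3,C^2)$. For $g\ge k_1$, Result 5 gives $\alpha^*(g,k_1)\ge1/\sqrt g>\alpha_g$. Result 3 covers the finitely many smaller $g$.

## 6. Conclusion

The loss that confidence sharing suffers under random meetings is shared by every stationary rule and by every finite rule whose usage settles. A finite vocabulary that keeps changing can remove almost all of the loss in the exponent.

These statements concern the mean slope at zero stimulus, for identical Gaussian observers. The constructions use randomization and large constants, and we do not offer them as descriptions of human conversation. We have not determined the smallest vocabulary that beats WCS for pairs. Nor do we know whether a monotone rule on a single ordered confidence scale can beat it.

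## Appendix A. Fixed and random group sizes

We prove Lemma 1. Under (2), $ne^{-(g-1)t}$ converges in distribution to a positive gamma variable. If $s_n\ge sn^{\alpha'}$ for all large $n$, with $\alpha'>0$, then $S(t)$ is eventually at least a positive multiple of $e^{\alpha'(g-1)t}$. This proves (i).

For (ii), the sizes of the root's subtrees evolve as a Pólya urn. Given $j$ meetings in all, the number in the first subtree is beta-binomial, with $j-1$ trials and parameters $1/(g-1)$ and $1$. Its probabilities are proportional to $\gamma_i$, so
$$
\mathbb Es_{n'}=\frac{\sum_{i<j}\gamma_is_{n_i}}{\sum_{i<j}\gamma_i}.
$$
The denominator is $O(j^{1/(g-1)})$.

Choose $t$ with $e^{(g-1)t}=j/(\ln j)^2$. By (1) and (2), agents with at least $j$ meetings contribute $o(1)$ to $S(t)$. The numerator is therefore at least $e^tS(t)/2$ for large $j$. Since $e^t=j^{1/(g-1)-o(1)}$, we obtain $s_n\ge n^{\alpha-o(1)}$. ∎

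## Appendix B. Rounded confidences

We prove Lemma 2. Choose $L$ with $L^{-2}<\delta$. Let $h$ be the distribution function with density $h'(z)=A(1-z^2/L^2)_+$, where $A$ is a normalizing constant. As cells, take the two half-lines outside $[-L,L]$ and a fine partition of that interval.

We work in $L^2$ of the standard normal distribution. Let $\Pi$ denote averaging over cells, and put
$$
U_\rho f(z)=\mathbb Ef\big(\rho z+\sqrt{1-\rho^2}\,Z\big),\qquad Z\sim N(0,1).
$$
Both operators are self-adjoint, and both preserve means and monotonicity.

At $c=0$, the numbers $z_i$ drawn at any meeting are independent and standard normal. Regard the score $\psi$ of an agent's cell as a step function, so that $y=\langle\psi,h\rangle$. A participant has $\psi=\Pi z/\sigma$, whence $y_0>0$. A meeting has $\psi=\Pi\sum_iU_{\rho_i}\psi_i$, and therefore
$$
y=\sum_i\langle\psi_i,U_{\rho_i}\Pi h\rangle.
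$$
By induction, every $\psi$ is nondecreasing with mean zero. Chebyshev's association inequality gives $\langle\psi,f\rangle\ge0$ for every bounded nondecreasing $f$. In particular, $y\ge0$.

The $i$th term is $0$ if $\rho_i=0$, and $y_i$ if $\rho_i=1$. It remains to make $U_\rho\Pi h-(1-\delta)\rho h$ nondecreasing for each of the finitely many allowed $\rho\in(0,1)$. For $|z|\le L$,
$$
(U_\rho h)'(z)\ge\rho A\big[\rho^2(1-z^2/L^2)+(1-\rho^2)(1-L^{-2})\big]>(1-\delta)\rho h'(z).
$$
As the partition is refined, $\Pi h\to h$ uniformly, so $(U_\rho\Pi h)'\to(U_\rho h)'$ uniformly. For a fine enough partition, $(U_\rho\Pi h)'>(1-\delta)\rho h'$ on $[-L,L]$. Outside this interval, $h'=0$ and $(U_\rho\Pi h)'\ge0$. ∎

## Appendix C. Dated Confidence Sharing

We prove Result 3. Here $C$ denotes constants that depend only on $g$. Put
$$
R=b^\ell,\qquad K=bgR,\qquad Q^2=b^{m-\ell}.
$$
We choose $\delta$ small, then $\ell$ large, then $m$ large, with $Q^2\ge K$. Finally, we choose the cells by Lemma 2.

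The tags are determined by the tree. Given the tree, averaging over the replacements of $\rho$ gives
$$
y\ge\delta(1-\delta)y_1+(1-\delta)^2\sum_i\rho_iy_i\ge0. \tag{8}
$$
So Lemma 1(ii) applies, and it suffices to bound $S(t)=\mathbb Ey$ from below.

**Weights.** For the analysis only, we give each agent a weight $w$. It is $0$ if the tag is blank. Otherwise it is a power of $b$ whose exponent is congruent to the tag. Participants have $w=1$. Let $\mu(t)$ be the mean weight at time $t$.

Call a meeting *regular* if its positive input weights, if any, are within a factor $R$ of each other. Its output weight is $\sum_iw_i$, rounded up to a power of $b$ if positive.

An irregular meeting can have a nonblank output only if its largest and smallest positive weights differ by a factor of at least $Q^2$. In that case, for any positive input $w_i$, the output tag has a representative weight in $[w_i,Kw_i]$. At time $t$ we choose such a representative using

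- (a) the largest input, if it is at most $Q\mu(\lfloor t\rfloor)$;
- (b) the smallest positive input, otherwise.

This defines the weights successively on unit intervals of time. All positive weights are at least 1.

Always $w\le K\sum_iw_i$. Comparison with this linear recursion shows that the first two moments are finite and that $\mu'\le gK\mu$. In case (b), the output is at most the largest input. In case (a), some positive input is at most $\mu(\lfloor t\rfloor)/Q$. Hence
$$
w\le b\sum_iw_i+X,\qquad X=K\sum_{i\ne j}w_i\,\mathbf 1\{0<w_j\le\mu(\lfloor t\rfloor)/Q\}. \tag{9}
$$

Let $\iota(t)$ be the probability that a meeting at time $t$ is irregular. We claim that, at all times,
$$
\mathbb Ew^2\le2g\mu^2,\qquad\iota\le\delta^2. \tag{10}
$$
Both inequalities are strict at $t=0$, and all the quantities are continuous. It therefore suffices to assume (10) on $[0,T]$ and deduce strict inequalities there, with parameters independent of $T$.

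**Growth and blanks.** By (3), (10) and the Cauchy–Schwarz inequality,
$$
\mu'\ge\mathbb E\Big[\mathbf 1\{\text{regular}\}\sum_iw_i\Big]-\mu\ge(g-1-C\delta)\mu>0. \tag{11}
$$
The probability $\beta$ of a blank tag satisfies $\beta(0)=0$ and $\beta'\le\beta^g+\delta^2-\beta$. Thus $\beta\le2\delta^2$.

**Small weights.** Fix $x$ and put $u(t)=\Pr(0<w\le x)$. By Markov's inequality, case (b) has probability at most $\zeta=ge^{gK}/Q$. Outside case (b), a positive output is at least as large as every input. Therefore
$$
u'\le(u+\beta)^g-\beta^g-u+\zeta\le-u\big[1-(u+\beta)-(g-1)\beta\big]+\zeta.
$$
Once $\mu\ge2x$, the Paley–Zygmund inequality gives $u+\beta\le1-1/(8g)$. For small $\delta$, it follows that $u'\le-u/(16g)+\zeta$.

Suppose that $\mu'\le\Lambda\mu$ on $[0,T]$. Fix $t\le T$ and take $x=\mu(t)/A$, where $A\ge2$. If $x<1$, then $u=0$. Otherwise $\mu$ passed through $2x$ at least $\Lambda^{-1}\ln(A/2)$ time units before $t$. In both cases,
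$$
\Pr\big(0<w\le\mu(t)/A\big)\le(2/A)^{1/(16g\Lambda)}+16g\zeta. \tag{12}
$$

**Closing the estimates.** First use (12) with $\Lambda=gK$ and $A=Q$. The bound tends to $0$ as $m\to\infty$, with $\delta$ and $\ell$ fixed. Since the inputs are independent and $\mu$ increases, a large $m$ ensures $(\mathbb EX^2)^{1/2}\le\delta\mu$. Then (9) gives
$$
\mu'\le(g-1+C\delta)\mu,\qquad(\mathbb Ew^2)'\le(g-1)\mathbb Ew^2+\big(g(g-1)+C\delta\big)\mu^2. \tag{13}
$$
By (11) and (13), the ratio $\chi=\mathbb Ew^2/\mu^2$ satisfies
$$
\chi'\le(g-1)(g-\chi)+C\delta,\qquad\chi(0)=1.
$$
Hence $\chi\le g+C\delta<2g$.

By (13), we may now use (12) with $\Lambda=g$ and $A=\sqrt R$. An irregular meeting has an input above $\sqrt R\,\mu$, or a positive input at most $\mu/\sqrt R$. Thus
$$
\iota\le g/\sqrt R+g(2/\sqrt R)^{1/(16g^2)}+16g^2\zeta.
$$
This is below $\delta^2$ when $\ell$, and then $m$, are large enough. So (10), (11) and (13) hold at all times.

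**The slope.** Set $v=1$ for participants, $v=(1-\delta)^2\sum_iv_i$ at regular meetings, and $v=0$ at irregular ones. At a regular meeting with a nonblank input, $\rho_i^2=w_i/\sum_jw_j$. Induction with (8) therefore gives
$$
y\sqrt w\ge y_0v.
$$

Put $\nu=\mathbb Ev$. As long as $\mathbb Ev^2\le2g\nu^2$, the computation in (11) gives $\nu'\ge(g-1-C\delta)\nu$. Also,
$$
(\mathbb Ev^2)'\le(g-1)\mathbb Ev^2+g(g-1)\nu^2.
$$
The argument used for $\chi$ shows that $\mathbb Ev^2<2g\nu^2$ at all times.

Consequently $\Pr(v>\nu/2)\ge1/(8g)$, while $\Pr(w>16g\mu)\le1/(16g)$. It follows that
$$
S(t)\ge\frac{y_0\,\nu}{C\sqrt\mu}\ge\frac{y_0}{C}\exp\Big[\Big(\frac{g-1}2-C\delta\Big)t\Big].
$$
Lemma 1(ii), with $\delta$ small, completes the proof. ∎

## Appendix D. Dated Voting

We prove Result 5. Choose absolute constants in this order: $L$ large, $\eta$ small, and then $m_0$ and $B$ large. Let $m$ be the largest even integer not exceeding $\min(k/2,g/B)$.

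Let $a_N$ be the mean absolute value of a sum of $N$ fair signs. Hölder's inequality gives $a_N\ge\sqrt{N/3}$, and $a_N\ge3/2$ for $N\ge3$. Ordinary Voting has exponent $(a_g-1)/(g-1)$ (Migdał et al., 2012), which is at least $1/(6\sqrt g)$ for $g\ge3$.

If $m<m_0$, then $\min(k,g)$ is bounded, and Voting suffices. We therefore assume $m\ge m_0$. Then $m$ is at least a fixed multiple of $\min(k,g)$.

**The phases.** Use the time scale $\tau=mt$. Let $\xi_i$ be $m$ times the frequency of phase $i$, and let $F_i$ be the probability that a meeting outputs that phase. By (3),
$$
d\xi_i/d\tau=F_i-\xi_i/m.
$$
We claim that time divides into stages $j=0,1,\dots$, with lengths in $[L/3,3L]$, such that during stage $j$
$$
F_i\le\eta\,2^{-\operatorname{dist}(i,j)}\quad\text{for }i\notin\{j,j+1\}. \tag{14}
$$
Phases and distances are taken modulo $m$. In particular, (14) implies $F_j+F_{j+1}\ge1-2\eta$.

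To define the participants' distribution of phases, introduce fictitious stages $j<0$ of length $L$. In them, set $F_{j+1}=5/(2L)$ and $F_j=1-F_{j+1}$. Take $\xi(0)$ from the formula
$$
\xi_i(\tau)=\int_{-\infty}^\tau e^{-(\tau-u)/m}F_i(u)\,du, \tag{15}
$$
which then holds at all times. We have $\sum_i\xi_i(0)=m$ and $2\le\xi_0(0)\le3$.

Assume the claim for all stages before $j$, and suppose that stage $j$ starts with $2\le\xi_j\le3$. We end it when $\xi_{j+1}$ reaches 2. The estimates below concern at most its first $3L$ time units.

In $m$ consecutive stages obeying the claim, a phase receives at most $6L$ from its two main stages and at most $6L\eta$ from the others. Each full cycle discounts earlier contributions by a factor of at most $e^{-L/3}$. The phases $j+1,\dots,j+m/2$ had their last main stage at least $mL/7$ time units ago. So at the start of stage $j$, (15) gives
$$
\xi_i\le12Le^{-L/7}+12L\eta\le\tfrac14\qquad(j+1\le i\le j+m/2).
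$$

Throughout the period considered, we also have
$$
\xi_{j-d+1}+\dots+\xi_j\ge\tfrac32d\qquad(1\le d\le m/2). \tag{16}
$$
For $d=1$, this follows from $\xi_j\ge2e^{-3L/m}$. For $d\ge2$, stages $j-d+1,\dots,j-1$ contribute at least
$$
(1-2\eta)e^{-3L/m}\,m\big(1-e^{-dL/(6m)}\big)\ge1.8\,d\,(1-e^{-L/12})\ge\tfrac32d,
$$
where we used concavity in $d$.

Suppose for the moment that $\xi_i\le1/2$ for $j+2\le i\le j+m/2$. An output outside $\{j,j+1\}$ can then arise in three ways.

- If $J=j-d$ with $1\le d\le m/2$, the empirical version of the sum in (16) must be at most $d$.
- If $J=j+1+d$ with $1\le d<m/2$, we need $\hat\xi_{j+2}+\dots+\hat\xi_{j+1+d}\ge d$, although its mean is at most $d/2$.
- If $J=j+1$ and the output is $j+2$, we need $\hat\xi_{j+1}\ge L$, although its mean is at most 2.

Since $\lfloor g/2\rfloor/m\ge B/3$, Chernoff's inequality bounds the first two probabilities by $e^{-Bd/C}$ and the third by $e^{-B/C}$, with $C$ absolute. For large $B$, this proves (14). In turn, (14) keeps $\xi_i\le1/4+3L\eta<1/2$ for $j+2\le i\le j+m/2$. By continuity, the supposition holds throughout.

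It remains to bound the length of the stage. While $\xi_j\le L/2$ and $\xi_{j+1}\le1/2$, Chernoff's inequality gives $F_{j+1}\le\eta$. As $\xi_j$ grows at rate at most 1, both conditions persist for a time $L/3$. So the stage lasts at least that long.

Whenever $\xi_j\ge2L$, we similarly have $F_j\le\eta$. Hence $\xi_j+\xi_{j+1}\le2L+3$ throughout. But this sum grows at rate at least $1-2\eta-(2L+3)/m\ge0.9$, so the stage ends within time $3L$. The next stage starts with $\xi_{j+1}=2$, which completes the induction. The count of contributions to (15) also gives $\xi_i\le13L$ at all times.

**The votes.** Return to the time scale $t$. At $c=0$, votes are fair and independent of phases. Put
$$
Y_i=e^t\,\partial_c\,\mathbb E_c\big[\text{vote}\cdot\mathbf 1\{\text{phase}=i\}\big]\Big|_{c=0}.
$$
Given the phases, the rule is monotone in the votes. So each $Y_i$ is nonnegative and, by (3), nondecreasing. Also $Y_0(0)>0$ and $S=\frac12e^{-t}\sum_iY_i$.

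In a majority of $N$ fair votes, the derivative of the mean result with respect to one mean vote is $a_N/N\ge1/(2\sqrt N)$. During stage $j$, the new phase is $j$ or $j+1$ with probability at least $1/2$, independently of the voting seats. A voter with phase $j-1$, $j$ or $j+1$ is then counted. The mean number of other counted voters is at most $65Lg/m$.

Applying Jensen's inequality and summing over at least $g/2$ voting seats, we get
$$
(Y_j+Y_{j+1})'\ge\lambda\,(Y_{j-1}+Y_j+Y_{j+1}),\qquad\lambda=\frac{\sqrt{gm}}{16\sqrt{66L}}.
$$
The stage lasts a time $\Delta\ge L/(3m)$. For large $B$, we have $\lambda\Delta\ge2$ and $\lambda\ge4$.

Let $Z_j$ be $Y_{j-1}+Y_j+Y_{j+1}$ at the start of stage $j$. Integration gives
$$
Z_{j+1}\ge(e^{\lambda\Delta}-1)Z_j\ge e^{\lambda\Delta/2}Z_j.
$$
Thus $S(t)$ is at least a positive multiple of $e^{(\lambda/2-1)t}$.

Copying the first vote ensures $s_n\ge\frac12\mathbb Es_{n'}\ge0$. By Lemma 1(ii), the exponent is at least $\lambda/(4g)$, a fixed multiple of $\sqrt{m/g}$. ∎
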